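# On-Policy Temporal Difference Learning with ReLU Networks Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Does on-policy temporal difference (TD) learning converge when the value function is represented by a ReLU network? It does for linear models. The known counterexamples use approximators shaped as spirals, and the case of ordinary networks has remained open. Here we prove that the answer is negative, even when the true value function is linear in the input. We construct a single finite Markov reward process on which the expected TD dynamics of a two-layer ReLU network oscillate forever. This holds at every width, for an explicit family of small initializations from which gradient flow on the value error converges. We then consider action values, with one network per action and a symmetrized Gaussian initialization. There, the long-run error can exceed that of the zero predictor by any prescribed factor.

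## 1. Introduction

Temporal difference learning (Sutton, 1988) is the basic method for estimating values in reinforcement learning. Tsitsiklis & Van Roy (1997) proved that it converges when states are sampled on-policy and the model is linear. They also gave a nonlinear model, a specially designed spiral, for which it diverges. Brandfonbrener & Bruna (2020) showed that the estimates of a ReLU network cannot tend to infinity in this way. This leaves two questions:

- **The Convergence Question**: If a ReLU network can represent the value function, and gradient methods can fit it, does on-policy TD converge once the network is wide enough?
- **The Accuracy Question**: If TD does not converge, is its error at least comparable to that of predicting zero?

We answer both negatively. As in the two works above, we study the expected dynamics of TD in continuous time.

**The Convergence Question**: We give a process with three-dimensional inputs and a linear value function on which the estimate at every state overshoots and undershoots forever (Theorem 4.1). Neither the process nor our lower bound on the amplitude depends on the width. Linear TD solves this problem. So does the same network, from the same initialization, when it is trained by regression on the true values. The failure therefore comes from combining bootstrapping with feature learning.

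**The Accuracy Question**: For every $L$, we give a two-action problem with linear action values $Q^*$ on which the long-run error of wide, randomly initialized networks is at least $L\|Q^*\|$ (Theorem 5.1). The tangent kernel stays uniformly positive definite on the relevant linear functions throughout training.

Both results have the same cause. The neurons form two groups, each acting as a linear model whose learning rate depends on its own norm. TD rotates the error around the solution, and the two learning rates change differently during each turn. We show that their mismatch can enlarge the error faster than discounting shrinks it.

## 2. Related Work

The closest work is Brandfonbrener & Bruna (2020). For homogeneous models, including ReLU networks, they prove $\liminf_t\|V_t\|_\mu\le\|R\|_\mu/(1-\gamma)$. After adding a linear skip connection, they bound the lower limit of the error by a multiple of the best linear approximation error. In particular, this limit is zero when the value function is linear. Theorem 4.1 shows that this conclusion fails without the skip connection. They also generalize the spiral example, again with approximators built for the purpose. To our knowledge, ours is the first proof of persistent on-policy oscillation for ReLU networks of arbitrary width.

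Other known failures use off-policy sampling (Baird, 1995). For reversible chains TD is a gradient method (Ollivier, 2018), and for general chains one can modify the update to obtain convergence (Maei et al., 2009). We study the unmodified update.

Error bounds for wide networks are available when the weights remain near their initialization (Cai et al., 2019; Xu & Gu, 2020; Tian et al., 2023). In the mean-field regime, Agazzi & Lu (2021) prove optimality of the limit under the assumption that the dynamics converge. Zhang et al. (2020) bound the error up to a term that vanishes as an output scale grows. Feature evolution under TD is also studied by Li et al. (2026). Our examples do not contradict the mean-field theorems, whose regularity assumptions exclude ReLU. They show that for ReLU networks, width and realizability alone do not give convergence.

We use several ideas from supervised learning. The correlation of each neuron with a linear teacher grows whatever its activation pattern, as in the perceptron arguments of Brutzkus et al. (2018) and Sarussi et al. (2021). The latter also identify the regime in which neurons with the same output sign agree on the data and form two clusters. Related alignment results appear in Phuong & Lampert (2021) and Min et al. (2024). The conservation laws are from Du et al. (2018) and Arora et al. (2018). Azulay et al. (2021) describe a linear neuron as a time-changed mirror flow. The reduction to a linear network on symmetric data is used by Lyu et al. (2021).

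## 3. Preliminaries

**Notations:** We write $\|\cdot\|$ for the Euclidean and operator norms. The matrix $O_\delta$ rotates the plane counterclockwise by $\delta$, and $J=O_{\pi/2}$. The index $b$ ranges over $\{+,-\}$.

**Markov Reward Process:** We consider a finite irreducible chain with transition operator $P$, stationary distribution $\mu$, reward $R(s)$ and discount $\gamma<1$. The value function solves $V^*=R+\gamma PV^*$. Expectations and the $L^2$ norm $\|\cdot\|_\mu$ are taken under $\mu$. Each state has an input vector $\phi(s)$. We call $V^*$ *linear* if $V^*(s)=\beta^*\cdot\phi(s)$ for some $\beta^*$.

Our chains are periodic, but this is inessential. Replacing $(P,\gamma,R)$ by $\big(\frac{I+P}{2},\frac{2\gamma}{1+\gamma},\frac{R}{1+\gamma}\big)$ makes the chain aperiodic, preserves $V^*$, and only rescales time in the dynamics below.

**Network Architecture:** With $\sigma(t)=\max\{t,0\}$, the network is
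$$V_\theta(s)=\sum_{j=1}^m a_j\,\sigma(w_j\cdot\phi(s)).$$
Both layers are trained.

**Learning Algorithm:** The expected TD(0) update gives the *TD flow*
$$\dot\theta=\mathbb E[\Delta\,\nabla_\theta V_\theta],\qquad \Delta=R+\gamma PV_\theta-V_\theta=-(I-\gamma P)(V_\theta-V^*).$$
For our network it reads
$$\dot a_j=\mathbb E[\Delta\,\sigma(w_j\cdot\phi)],\qquad \dot w_j=a_j\,\mathbb E[\Delta\,\chi_j\,\phi],\qquad \chi_j=\sigma'(w_j\cdot\phi).\tag{1}$$
Solutions are understood in the sense of Filippov (1988). Thus, where a pre-activation vanishes, $\chi_j$ is a convex combination of the activation patterns at nearby differentiable points. We write $V_t=V_{\theta(t)}$.

**Common Ingredients:** Both examples use a small $\nu>0$ and
$$S_+=\mathrm{diag}(9,4),\qquad S_-=\mathrm{diag}(1,6),\qquad \zeta^*=\nu(1,2),\qquad v^*=\nu(5,0).$$
Since $\zeta^{*\top}S_b\zeta^*=25\nu^2$ for both signs, we can fix $2\times2$ matrices $U_b$, independent of $\nu$, with
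$$U_b^\top U_b=S_b,\qquad U_b\zeta^*=v^*.$$
They satisfy $\|U_b\|\le3$ and $\|U_b^{-1}\|\le1$.

Both examples also contain a clock $k\in\mathbb Z_n$, with $n$ large and even. For a small $\varepsilon>0$, set
$$\delta=2\pi/n,\qquad \gamma=1-\varepsilon\delta,\qquad z_k=\sqrt2\,(\cos k\delta,-\sin k\delta).$$
For uniform $k$ we have $\mathbb Ez_k=0$ and $\mathbb Ez_kz_k^\top=I$. Moreover, $z_{k+n/2}=-z_k$ and $x\cdot z_{k+1}=(O_\delta x)\cdot z_k$.

## 4. Non-Convergence at Every Width

The states are pairs $(k,h)$ with $h\in\{\pm1,\pm2\}$. At each step $k$ increases by one and $h$ is redrawn uniformly. For a small $\rho>0$ and $b=\mathrm{sign}(h)$, define
$$\phi(k,h)=\big(h,\ \rho\,U_b^{-\top}z_k\big)\in\mathbb R^3,\qquad R(k,h)=h+\rho\,\zeta^*\cdot(z_k-\gamma z_{k+1}).\tag{2}$$
Then $V^*(k,h)=h+\rho\,\zeta^*\cdot z_k=(1,v^*)\cdot\phi(k,h)$, so the value function is linear.

We consider small initializations in which the outer weights dominate, as in Boursier & Flammarion (2024).

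**Assumption 4.1.** *The weights $a_j(0)$ are nonzero, and both signs occur. Furthermore, $\|w_j(0)\|\le|a_j(0)|/2$ for all $j$, and $\sum_ja_j(0)^2\le\kappa$.*

For example, draw $a_j=\pm\lambda/\sqrt m$ with independent uniform signs, and draw $w_j$ uniformly from the ball of radius $\lambda/(2\sqrt m)$. For $0<\lambda^2\le\kappa$, the assumption holds with probability $1-2^{1-m}$.

**Theorem 4.1.** *There are parameters $\nu,\varepsilon,\rho,n$ and constants $\kappa,c_*>0$ such that the following hold for every width $m\ge2$ and every initialization satisfying Assumption 4.1.*

1. *Every solution of the TD flow exists for all time and satisfies $\liminf_{t\to\infty}\|V_t-V^*\|_\mu\ge c_*$. At every state $s$,*
$$\limsup_{t\to\infty}\big(V_t(s)-V^*(s)\big)\ge c_*,\qquad \liminf_{t\to\infty}\big(V_t(s)-V^*(s)\big)\le-c_*.$$
2. *Under gradient flow on $\frac12\|V_\theta-V^*\|_\mu^2$, the estimate $V_t$ converges to $V^*$ exponentially fast.*

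The initialization only needs to be small relative to the rewards. If $\theta(t)$ solves the TD flow for the reward $R$, then $\lambda\theta(\lambda^2t)$ solves it for $\lambda^2R$.

The proof is in Appendix C and has three stages. First, each neuron becomes active exactly on the states where $h$ has the sign of its outer weight. Second, the neurons of each sign cluster, so the network behaves like two neurons. Third, the random variable $h$ quickly removes all errors except those of the form $x\cdot z_k$. The remaining coordinate $x\in\mathbb R^2$ follows the planar system of Section 6, which keeps it rotating at a positive distance from zero.

## 5. Error Amplification under Gaussian Initialization

The constant $c_*$ above is small compared with $\|V^*\|_\mu$. We next show that the same mechanism can produce errors much larger than the target.

Consider states $(k,b)$ with inputs $\phi(k,b)=U_b^{-\top}z_k$, and two actions named $+$ and $-$. Under either action, the clock advances, $b$ is redrawn uniformly, and the reward is $\zeta^*\cdot(z_k-\gamma z_{k+1})$. The policy plays action $b$ in state $(k,b)$. Its action value is $Q^*=v^*\cdot\phi$ for both actions.

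We use a separate two-layer ReLU network for each action and run the TD flow on the chain of state-action pairs. Each network consists of $m$ mirrored pairs of neurons $\pm(a_j,w_j)$, as in Balduzzi et al. (2017). The vectors $(a_j,w_j)$ are drawn independently from $\mathcal N(0,\lambda^2I_3/m)$. Mirroring does not change the limiting distribution of the neurons as $m\to\infty$. With the convention $\sigma'(0)=1/2$, the mirrored configurations form an invariant subspace on which the flow is smooth. We consider the solution in this subspace.

**Theorem 5.1.** *For every $L\ge1$ and $\lambda>0$, there are $\nu,\varepsilon,n$ and a positive rescaling of the rewards such that, with probability tending to one as $m\to\infty$,*
$$\liminf_{t\to\infty}\|Q_t-Q^*\|_\mu\ \ge\ L\,\|Q^*\|_\mu>0.$$
*The same holds for the identity activation with $m$ independent neurons and no mirroring.*

The limit in time is taken at a fixed finite width. Since $Q_0\approx0$, training permanently increases the error by an arbitrarily large factor. The last assertion shows that writing a linear model as a product of two layers already destroys the guarantee of Tsitsiklis & Van Roy. The proof is in Appendix D.

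## 6. Reduction to a Planar System

We first explain why two groups of neurons can be unstable. A linear neuron with $a>0$, driven by a vector $G$, obeys $\dot a=w\cdot G$ and $\dot w=aG$. Its predictor is $\beta=aw$, and the potential $B=a^3/3-\beta^*\cdot w$ satisfies $\dot B=a(\beta-\beta^*)\cdot G$. For on-policy TD with one such neuron, this is nonpositive. With two neurons that act on different states, we only obtain
$$\dot B_+/a_++\dot B_-/a_-\le0.$$
Because $a_+/a_-$ varies, this inequality allows $B_++B_-$ to grow over a full turn.

### 6.1. The Planar System

The quantity $c=a^2-\|w\|^2$ is conserved, and $\dot\beta=K_c(\beta)G$, where
$$K_c(\beta)=\psi I+\frac{\beta\beta^\top}{\psi},\qquad \psi=\psi_c(\beta)=\frac{c+\sqrt{c^2+4\|\beta\|^2}}2 .$$
For a pair $\boldsymbol\beta=(\beta_+,\beta_-)$, let $\bar K(\boldsymbol\beta)=\mathrm{diag}(K_c(\beta_+),K_c(\beta_-))$. We need two cases, one for each theorem:

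- **Case I:** $c=0$, $\ \beta^*=(1,v^*)$, and $\mathbf Ux=((0,U_+x),(0,U_-x))$.
- **Case II:** $c=\sqrt2$, $\ \beta^*=v^*$, and $\mathbf Ux=(U_+x,U_-x)$.

In both cases $\|\mathbf Ux\|=\sqrt{10}\,\|x\|$. Put $\boldsymbol\beta^*=(\beta^*,\beta^*)$ and define
$$\Gamma(x)=\mathbf U^\top\bar K(\boldsymbol\beta^*+\mathbf Ux)^{-1}\mathbf U,\qquad F_\varepsilon(x)=\Gamma(x)^{-1}(J-\varepsilon I)x .$$

**Proposition 6.1.** *In either case there is $r_*>0$ such that, for every sufficiently small $\nu>0$, there are $\varepsilon,\eta\in(0,1)$ and $M\ge1$ with the following property. Suppose a curve satisfies $\|x(0)+\zeta^*\|\le\eta$, and $\|\dot x-F_\varepsilon(x)\|\le\eta$ whenever $\|x\|\le M$. Then $\|x\|<M$ throughout. If the curve is defined for all time, its polar angle tends to infinity and $\liminf\|x\|\ge r_*$.*

The radius $r_*$ does not depend on $\nu$, while the initial error is of order $\nu$. This gives the amplification in Theorem 5.1. The proof, in Appendix A, computes the first Lyapunov coefficient of $F_0$ (see Kuznetsov, 2004, for the method).

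### 6.2. From the Network to the Plane

Write $e=\boldsymbol\beta-\boldsymbol\beta^*$. Both networks will obey
$$\dot{\boldsymbol\beta}=K(t)\,G,\qquad G=-Ae,\tag{3}$$
with $K(t)$ symmetric. As $\delta\to0$, the matrix $A$ will satisfy
$$A=A_0+O(\delta),\qquad \mathbf U^\top A\mathbf U=\rho^2\delta(\varepsilon I-J)+O(\delta^2),\tag{4}$$
where $A_0$ is symmetric positive semidefinite and its null space is the range of $\mathbf U$. Let $d(t)$ be the distance from $e(t)$ to that range.

**Lemma 6.2.** *Fix $\nu,\varepsilon,\eta,M$ as in Proposition 6.1. There is $\eta_1>0$, depending only on these, for which the following holds. Assume (3) and (4). Assume also that from a time $t_1$, and for as long as $\|e\|\le5M$,*
$$K\succeq I/20,\qquad \|K-\bar K(\boldsymbol\beta)\|\le\eta_1,\qquad \|\dot K\|\le4\|\boldsymbol\beta\|\,\|G\|.\tag{5}$$
*Then for sufficiently small $\delta$:*

1. *For $t'\le t$ in this period, $d(t)\le C'\big(\exp(-(t-t')/C')\,d(t')+\delta\big)$.*
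2. *Suppose $d\le\delta^{2/3}$ and $\|e+\mathbf U\zeta^*\|\le\eta_1$ at some time in this period. From then on $\|e\|<5M$ and $e=\mathbf Ux+O(\delta^{2/3})$, where the angle of $x$ tends to infinity and $\liminf\|x\|\ge r_*$.*

*The constants and the threshold on $\delta$ may depend on the fixed parameters and on the data in (4), but not on the solution.*

## 7. Conclusions

We proved that the on-policy TD flow of a two-layer ReLU network can oscillate forever on a problem with a linear value function, and that adding neurons does not prevent this. With one network per action, its long-run error can be arbitrarily larger than its initial error.

Our examples have discount factors close to one, and we did not optimize their constants. The theorems concern the expected dynamics and do not treat sampling noise. Two further questions are whether Theorem 4.1 extends to independent Gaussian initialization, and how large the amplification can be at a given discount factor.

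# Supplementary Material

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## A. Proof of Proposition 6.1

Since $Jx\cdot F_0(x)>0$ for $x\ne0$, the orbits of $F_0$ turn counterclockwise. Let $r+D(r,\nu)$ be the radius at which the orbit through $(r,0)$ first returns to the positive horizontal axis.

**Lemma A.1.** *There are $r_1,\nu_1>0$ such that $D(r,\nu)>0$ for $0<r\le r_1$ and $0<\nu\le\nu_1$.*

*Proof.* We have $K_c(\beta)^{-1}=\psi^{-1}\big(I-\beta\beta^\top/(\psi^2+\|\beta\|^2)\big)$. Hence, up to a positive constant factor that does not affect the orbits,
$$\Gamma(x)=\sum_bU_b^\top H(v^*+U_bx)U_b,\qquad H(v)=f(N)I-g(N)vv^\top,\qquad N=\|v\|^2.$$
In Case I, $f=(1+N)^{-1/2}$ and $g=\frac12(1+N)^{-3/2}$. In Case II, $f=\sqrt2/\psi$ and $g=f/(\psi^2+N)$, with $\psi=(1+\sqrt{1+2N})/\sqrt2$. Thus
$$f=1-\tfrac12N+f_2N^2+O(N^3),\qquad g=\tfrac12-g_1N+O(N^2),$$
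where $(f_2,g_1)=(\frac38,\frac34)$ in Case I and $(\frac12,1)$ in Case II. Put $\ell=4f_2-g_1$, which equals $\frac34$ or $1$.

Let $p_b=x^\top S_b\zeta^*$, $q_b=x^\top S_bx$ and $N_b=25\nu^2+2p_b+q_b$. Because $x^\top\Gamma F_0=0$, the following one-form vanishes along orbits:
$$\omega=2x^\top\Gamma\,dx=\sum_b\Big[f(N_b)\,dq_b-g(N_b)(p_b+q_b)(2\,dp_b+dq_b)\Big].$$

*Step 1: expansion at the origin.* Write $\omega=\omega_2+\omega_3+\omega_4+\cdots$ by degree in $x$, counting $dx$ as degree one. The coefficients of $p_b$ are $O(\nu)$. Expanding $f$ and $g$ at $25\nu^2$ therefore gives
$$\omega_2=d\sum_b\big[f(25\nu^2)q_b-g(25\nu^2)p_b^2\big],$$
$$\omega_3=-\sum_b\big[\tfrac32p_b\,dq_b+q_b\,dp_b\big]+O(\nu^3).$$
Apart from multiples of the exact forms $q_b\,dq_b$ and $p_b^3\,dp_b$,
$$\omega_4=\sum_b\big[(4f_2+2g_1)p_b^2\,dq_b+6g_1p_bq_b\,dp_b\big]+O(\nu^4).$$
Since $2pq\,dp=d(p^2q)-p^2dq$, this equals $\ell\sum_bp_b^2\,dq_b+O(\nu^4)$ plus an exact form.

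We have $q_++q_-=10\|x\|^2$. A linear change of coordinates of the form $I+O(\nu^2)$ thus makes $\omega_2=d(10r^2)$. It preserves the above expressions for $\omega_3$ and $\omega_4$ to the stated accuracy. In polar coordinates $(r,\vartheta)$,
$$\omega=\big(20r+r^2A_3+O(r^3)\big)dr+\big(r^3B_3+r^4B_4+O(r^5)\big)d\vartheta,$$
where $A_3,B_3,B_4$ are trigonometric polynomials. Along an orbit,
$$-\frac{d}{d\vartheta}\frac1r=-\frac{B_3}{20}+r\Big(\frac{A_3B_3}{400}-\frac{B_4}{20}\Big)+O(r^2).$$
Let $\langle\cdot\rangle$ denote the average over $\vartheta$. The function $B_3$ has only odd harmonics, so $\langle B_3\rangle=0$. One turn therefore changes the radius by
$$2\pi\Big(\frac{\langle A_3B_3\rangle}{400}-\frac{\langle B_4\rangle}{20}\Big)r^3+O(r^4).\tag{6}$$

*Step 2: the cubic coefficient.* Restrict $p_b,q_b$ to the unit circle, and write primes for derivatives in $\vartheta$. Define
$$X=\sum_bp_bq_b,\qquad Y=\sum_bp_bq_b',\qquad Z=\sum_bp_b^2q_b'.$$
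Then $A_3=-4X+O(\nu^3)$ and $B_3=-X'-Y/2+O(\nu^3)$. Exact forms do not contribute to $\langle B_4\rangle$. Hence
$$\langle A_3B_3\rangle=2\langle XY\rangle+O(\nu^4),\qquad \langle B_4\rangle=\ell\langle Z\rangle+O(\nu^4).$$
With $\mathsf c=\cos\vartheta$ and $\mathsf s=\sin\vartheta$, we have $p_+=\nu(9\mathsf c+8\mathsf s)$, $p_-=\nu(\mathsf c+12\mathsf s)$ and $q_\pm'=\mp10\mathsf{cs}$. So
$$X=\nu(82\mathsf c^3+84\mathsf c^2\mathsf s+42\mathsf c\mathsf s^2+104\mathsf s^3),\qquad Y=\nu(-80\mathsf c^2\mathsf s+40\mathsf c\mathsf s^2).$$
Using $\langle\mathsf c^4\mathsf s^2\rangle=\langle\mathsf c^2\mathsf s^4\rangle=\frac1{16}$ and $\langle\mathsf c^2\mathsf s^2\rangle=\frac18$,
$$\langle XY\rangle=\frac{-80\cdot188+40\cdot124}{16}\nu^2=-630\nu^2,\qquad \langle Z\rangle=-\frac{10(144-24)}8\nu^2=-150\nu^2.$$
Undoing the change of coordinates multiplies radii on the horizontal axis by $1+O(\nu^2)$. By (6), $D(r,\nu)=O(r^3)$, and the coefficient of $r^3$ is
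$$2\pi\Big(\frac{15}2\ell-\frac{63}{20}\Big)\nu^2+O(\nu^4).\tag{7}$$
The bracket equals $99/40$ in Case I and $87/20$ in Case II.

*Step 3: uniformity in $\nu$.* In the original polar coordinates, $dr/d\vartheta$ is analytic in $(r,\nu)$ near $(0,0)$. So is $D$.

At $\nu=0$, each summand of $\omega$ is a function of $q_b$ times $dq_b$. Hence $\omega=d\Omega+\nu\omega^{(1)}+O(\nu^2)$, where $\Omega$ is even and has a nondegenerate minimum at the origin. The form $\omega$ is invariant under $(x,\nu)\mapsto(-x,-\nu)$, so $\omega^{(1)}$ changes sign under pullback by $x\mapsto-x$. This map preserves each small level curve of $\Omega$ together with its orientation. The integral of $\omega^{(1)}$ over such a curve is therefore zero.

Now fix a small $r>0$. One turn of the orbit is within $O(\nu)$ of a level curve in the $C^1$ norm. Integrating $\omega=0$ over this turn shows that $\Omega$ changes by $O(\nu^2)$. Thus $D(r,\nu)=O(\nu^2)$.

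It follows that the power series of $D$ is divisible by $r^3\nu^2$. By (7), the quotient is positive at $(0,0)$, and hence nearby. ∎

We now prove the proposition. Fix $\nu\le\min\{\nu_1,1/100\}$.

*Rotation.* The eigenvalues of $K_c$ lie in $[\psi,2\psi]$. At $\boldsymbol\beta^*+\mathbf Ux$, both values of $\psi$ are within absolute constant factors of $1+\|x\|$. So $\bar K$ and $\Gamma$ have uniformly bounded condition numbers. For $\varepsilon$ below an absolute constant, the angle therefore increases along nonzero orbits of $F_\varepsilon$, and $|d\log r/d\vartheta|\le C$.

Consequently, during one turn the radius changes by at most an absolute factor $C_0$. The return map $\mathcal R_\varepsilon$ is defined on $(0,\infty)$, and it is increasing because orbits do not cross. Set
$$r_*=\frac{r_1}{2C_0},\qquad r_0=\min\Big\{r_1,\frac{\|\zeta^*\|}{2C_0}\Big\}.$$
By Lemma A.1 and compactness, we can fix $\varepsilon,D_0>0$ such that $\mathcal R_\varepsilon(r)\ge r+2D_0$ on $[r_0,r_1]$. Monotonicity gives
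$$\mathcal R_\varepsilon(r)\ge\min\{r,r_1\}+2D_0\qquad\text{for all }r\ge r_0.\tag{8}$$

*Boundedness.* Let $\Psi(x)=\sum_b\psi_c(\beta_b)$, evaluated at $\boldsymbol\beta^*+\mathbf Ux$. Differentiating $\psi^2-c\psi=\|\beta\|^2$ gives $K_c\nabla\psi_c=2\beta$. Therefore
$$\nabla\Psi\cdot F_\varepsilon=2\big(x+\Gamma^{-1}\mathbf U^\top\bar K^{-1}\boldsymbol\beta^*\big)\cdot(J-\varepsilon I)x\le-2\varepsilon\|x\|^2+C\|x\|.$$
Choose a sublevel set of $\Psi$ that contains the unit ball and on whose boundary this expression is at most $-1$. Choose $M$ so that the set lies in $\{\|x\|<M\}$. For small $\eta$, the perturbed curve starts in this set and cannot leave it.

*Perturbation.* Consider the compact annulus $r_0/(2C_0)\le r\le C_0M$. For small $\eta$, the angular speed of the perturbed curve is bounded below there. By Gronwall's inequality, each turn that starts at a radius in $[r_0,M]$ is uniformly close to the corresponding turn of $F_\varepsilon$.

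Thus, for small $\eta$, the first crossing of the positive axis has radius at least $r_0$. By (8), a crossing at radius $r\ge r_0$ is followed by one at radius at least $\min\{r,r_1\}+D_0$. There are infinitely many crossings, and eventually all have radius at least $r_1$. Between these crossings the radius is at least $r_*$. ∎

## B. Proof of Lemma 6.2

Take $\eta_1\le1$. While $\|e\|\le5M$, condition (5) bounds both $K$ and $K^{-1}$. The function $\Phi=\frac12e^\top A_0e$ is comparable to $d^2$ and to $\|A_0e\|^2$. It satisfies
$$\dot\Phi=-(A_0e)^\top K\big(A_0e+O(\delta)\big)\le-\tfrac1{40}\|A_0e\|^2+O(\delta^2).$$
Gronwall's inequality proves the first claim.

Under the assumptions of the second claim, it follows that $d=O(\delta^{2/3})$ for as long as $\|e\|\le5M$. Define
$$\Pi=(\mathbf U^\top K^{-1}\mathbf U)^{-1}\mathbf U^\top K^{-1},\qquad x=\Pi e,\qquad y=e-\mathbf Ux.$$
Since $\Pi\mathbf U=I$, we have $y=O(d)$ and $\dot\Pi\mathbf U=0$. Also $G=-A_0y+O(\delta)=O(\delta^{2/3})$, so (5) gives $\dot\Pi=O(\delta^{2/3})$. Hence
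$$\dot x=\Pi KG+\dot\Pi y=(\mathbf U^\top K^{-1}\mathbf U)^{-1}\mathbf U^\top G+O(\delta^{4/3}).$$
By (4) and $\mathbf U^\top A_0=0$,
$$\mathbf U^\top G=\rho^2\delta(J-\varepsilon I)x+O(\delta^{5/3}).$$
The map $\bar K$ is Lipschitz, so $\|K-\bar K(\boldsymbol\beta^*+\mathbf Ux)\|\le\eta_1+O(\delta^{2/3})$. In the slow time $\tau=\rho^2\delta t$ we obtain
$$\Big\|\frac{dx}{d\tau}-F_\varepsilon(x)\Big\|\le C_M\eta_1+O(\delta^{1/3}),$$
where $C_M$ depends only on $M$. Initially $\|x+\zeta^*\|=\|\Pi(e+\mathbf U\zeta^*)\|\le C_M\eta_1$.

Choose $\eta_1\le\eta/(2C_M)$ and then $\delta$ small. Proposition 6.1 gives $\|x\|<M$, so $\|e\|\le\sqrt{10}M+O(\delta^{2/3})<4M$. The period therefore never ends, and the remaining conclusions follow from the proposition. ∎

## C. Proof of Theorem 4.1

Fix $\nu\le1/100$ and $\varepsilon,M,\eta_1$ for Case I. We choose $\kappa$ and $\rho$ small in terms of these, and choose $\delta\le\rho$ last. Lemmas C.1–C.3 hold for the process (2) with any $\gamma\in[0,1)$ and any even $n\ge4$.

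We split vectors in $\mathbb R^3$ as $w=(w^0,w^\perp)$. By (1), each $c_j=a_j^2-\|w_j\|^2$ is conserved, and $\frac34a_j(0)^2\le c_j\le a_j(0)^2$. Hence $a_j$ keeps its sign, $|a_j|\ge|a_j(0)|/2$, and $\xi_j=w_j/a_j$ has norm less than one.

Call neuron $j$ *aligned* if $\xi_j^0>2\rho$. Since $|h|\ge1$ and $\|\phi^\perp\|\le2\rho$, the pre-activation of an aligned neuron is nonzero and has the sign of $a_jh$.

### C.1. The Neurons Align

**Lemma C.1.** *At time $t_0=24$ we have $\sum_ja_j^2\le1/24$. Moreover, every neuron satisfies $\xi_j^0>1/2$, $\ |a_j|\le C|a_j(0)|$ and $\|w_j^\perp\|\le|a_j(0)|$.*

*Proof.* For small $\rho$ we have $\|\phi\|\le3$ and $|R-h|\le1/4$. While $\sum_ja_j^2\le1/24$, we have $|V|\le1/8$ and thus $|\Delta-h|\le1/2$. In particular, $\Delta h\ge1/2$, $|\Delta|\le3$ and $|\dot a_j|\le9|a_j|$. For small $\kappa$, these bounds therefore hold on all of $[0,24]$, where $|a_j|\le C|a_j(0)|$.

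Next we show $\mathbb E\chi_j\ge1/4$. The pre-activations at $(k,h)$ and $(k+n/2,h)$ sum to $2w_j^0h$. This sum is nonnegative for at least half of the values of $h$. If no pre-activation vanishes, each such pair contains an active state, which gives the bound. The bound is preserved by convex combinations.

It follows that
$$\mathrm{sign}(a_j)\,\dot w_j^0=|a_j|\,\mathbb E[\chi_j\Delta h]\ge|a_j(0)|/16.$$
Hence $\mathrm{sign}(a_j)w_j^0(t_0)\ge|a_j(0)|$. Also $\|\dot w_j^\perp\|\le6\rho|a_j|$, so $\|w_j^\perp(t_0)\|\le|a_j(0)|$ for small $\rho$. At time $t_0$ this gives $a_j^2=c_j+\|w_j\|^2\le3(w_j^0)^2$, and so $\xi_j^0\ge1/\sqrt3$. ∎

Let group $b$ consist of the neurons with $\mathrm{sign}(a_j)=b$. With sums taken over this group, define
$$\alpha_b=\sum a_j^2,\qquad \beta_b=(u_b,v_b)=\sum a_jw_j,\qquad K_b=\alpha_bI+\sum w_jw_j^\top,\qquad T_b=\sum\|w_j^\perp\|^2.$$
While all neurons are aligned, $V=\beta_b\cdot\phi$ on the states with $\mathrm{sign}(h)=b$. Setting $G_b=\mathbb E[\mathbf 1_{\mathrm{sign}(h)=b}\,\Delta\,\phi]$, we get
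$$\dot a_j=w_j\cdot G_b,\qquad \dot w_j=a_jG_b,\qquad \dot\beta_b=K_bG_b,\qquad \|\dot K_b\|\le4\|\beta_b\|\|G_b\|.\tag{9}$$

To compute $G_b$, let $\zeta_b=U_b^{-1}v_b$ and $x_b=\zeta_b-\zeta^*$. Bars denote averages over the two groups. Then
$$V-V^*=(u_b-1)h+\rho\,x_b\cdot z_k,\qquad P(V-V^*)=\tfrac34(u_+-u_-)+\rho\,(O_\delta\bar x)\cdot z_k .$$
Taking expectations yields
$$G_b^0=\frac54(1-u_b)+\frac{9\gamma}{16}(u_b-u_{-b}),\qquad G_b^\perp=\frac{\rho^2}2U_b^{-\top}(\gamma O_\delta\bar x-x_b).\tag{10}$$

This has the form $G=-Ae$. Let $A_0$ be the matrix obtained by putting $\gamma=1$ and $O_\delta=I$. It is symmetric. Its block on $(u_+,u_-)$ has eigenvalues $5/4$ and $1/8$. Its quadratic form on the other coordinates is $\frac{\rho^2}4\|x_+-x_-\|^2$. Its null space is therefore the range of $\mathbf U$. Finally, $\mathbf U^\top A\mathbf U=\rho^2(I-\gamma O_\delta)$. So (4) holds when $\gamma=1-\varepsilon\delta$.

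### C.2. The Neurons Cluster and Stay Aligned

**Lemma C.2.** *From time $t_0$, and for as long as all neurons remain aligned, every neuron $j$ in group $b$ satisfies $\|\xi_j-\beta_b/\alpha_b\|^2\le C\kappa/\alpha_b$. Furthermore,*
$$\|\beta_b\|\le\alpha_b\le\|\beta_b\|+C\kappa,\qquad \|K_b-K_0(\beta_b)\|\le C\kappa,\qquad \frac{\|v_b\|^2}{\alpha_b}\le T_b\le\|v_b\|+C\kappa.$$

*Proof.* For $i,j$ in the same group, (9) conserves
$$c_{ij}=a_ia_j-w_i\cdot w_j=a_ia_j(1-\xi_i\cdot\xi_j).$$
Lemma C.1 gives $c_{ij}\le C|a_i(0)a_j(0)|$. Since $1-\xi_i\cdot\xi_j\ge(1-\|\xi_i\|^2)/2$, we also have $c_{ij}\ge(a_j/a_i)c_i/2$. Hence $|a_j/a_i|\le C|a_j(0)/a_i(0)|$. Squaring and summing over $j$ gives $a_i(0)^2/a_i^2\le C\kappa/\alpha_b$. Consequently,
$$1-\xi_i\cdot\xi_j=\frac{c_{ij}}{a_ia_j}\le\frac{C\kappa}{\alpha_b}.$$

The vector $\xi=\beta_b/\alpha_b$ is the average of the $\xi_j$ with weights $a_j^2/\alpha_b$. Averaging the last inequality gives
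$$\|\xi_i-\xi\|^2\le2(1-\xi_i\cdot\xi)\le C\kappa/\alpha_b,\qquad 0\le1-\|\xi\|^2\le C\kappa/\alpha_b.$$
These prove the bounds on $\xi_j$ and $\alpha_b$. The other two follow from
$$\sum w_jw_j^\top=\frac{\beta_b\beta_b^\top}{\alpha_b}+\sum a_j^2(\xi_j-\xi)(\xi_j-\xi)^\top,$$
whose last term is positive semidefinite with trace at most $C\kappa$. ∎

**Lemma C.3.** *From time $t_0$, and for as long as $\|v_\pm\|\le6M$, all neurons remain aligned. During this period, each $u_b$ grows at least exponentially until it reaches $1/20$, and then remains in $[1/20,2]$. Before $u_b$ reaches $1/20$, we have $G_b^0\ge1/16$, and $\xi_j^0\ge1/2$ for all $j$ in group $b$.*

*Proof.* Consider the period up to the first loss of alignment. By (10), $\|G_b^\perp\|\le CM\rho^2\le1/100$. The top-left entry of $K_b$ is at least $\alpha_b$, and the rest of its first row has norm at most $\alpha_b$.

At time $t_0$ we have $0<u_b<1/20$. For $u_\pm\in[0,2]$, formula (10) gives two bounds:

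- If $u_b=2$, then $G_b^0\le-1/8$, so $\dot u_b<0$.
- If $u_b\le1/20$, then $G_b^0\ge1/16$, so $\dot u_b\ge\alpha_b/20\ge u_b/20$.

This proves the assertions about $u_b$ and $G_b^0$.

Before $u_b$ reaches $1/20$, the derivative
$$\dot\xi_j^0=G_b^0\big(1-(\xi_j^0)^2\big)-\xi_j^0\,\xi_j^\perp\cdot G_b^\perp$$
is positive at $\xi_j^0=1/2$. So $\xi_j^0\ge1/2$. Afterwards $1/20\le\alpha_b\le9M$, and Lemma C.2 gives
$$\xi_j^0\ge\frac1{180M}-C\sqrt\kappa>4\rho$$
for small $\kappa$ and $\rho$. Alignment holds with a margin in both cases, so it is not lost. ∎

### C.3. The Error Reaches the Plane

Let $t_1$ be the first time at which both $u_b\ge1/20$, and let $t_2=t_1+\delta^{-1/2}$. Put $\iota=\sqrt\kappa+\rho$.

**Lemma C.4.** *For $\gamma=1-\varepsilon\delta$, the time $t_1$ is finite, and $\|v_\pm\|\le C\sqrt\iota$ on $[t_0,t_2]$.*

*Proof.* We argue up to the first time that some $\|v_b\|$ reaches $6M$.

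At any time before $t_1$, some group $b$ has not yet reached $u_b=1/20$. For its neurons, (9) and Lemma C.3 give $\|\dot w_j^\perp\|\le CM\rho^2\frac{d}{dt}|w_j^0|$. Hence $\|w_j^\perp\|\le|a_j(0)|+CM\rho^2|a_j|$. This group has $\alpha_b\le2u_b\le1/10$, so by Cauchy–Schwarz
$$\|\zeta_b\|\le\|v_b\|\le\sqrt{\kappa\alpha_b}+CM\rho^2\alpha_b\le\iota.\tag{11}$$

Let $T=T_++T_-$ and $y=(\zeta_+-\zeta_-)/2$. We have $\|(I-\gamma O_\delta)\zeta^*\|\le\delta$. By (9) and (10),
$$\dot T=2\sum_bv_b\cdot G_b^\perp\le2\rho^2\big(\delta\|\bar\zeta\|-\|y\|^2\big).\tag{12}$$
Before $t_1$, (11) gives $\|\bar\zeta\|\le\iota+\|y\|$. If $\|y\|\ge2\iota$, then $\dot T\le0$, because $\delta\le\iota$. If $\|y\|<2\iota$, then both $\|v_b\|\le15\iota$, and Lemma C.2 gives $T\le C\iota$. Since $T(t_0)\le\kappa$, we conclude that $T\le C\iota$ up to $t_1$. By (12), $T$ increases by at most $CM\sqrt\delta\le\iota$ on $[t_1,t_2]$.

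Lemma C.2 now gives $\|v_b\|^2\le\alpha_bT\le C\iota(\|v_b\|+3)$, so $\|v_b\|\le C\sqrt\iota$. The level $6M$ is therefore not reached by time $t_2$. Lemma C.3 then shows that $t_1$ is finite. ∎

### C.4. Completing the Proof

**TD flow.** Let $K=\mathrm{diag}(K_+,K_-)$. If $\|e\|\le5M$, then $\|v_\pm\|<6M$. So from time $t_1$, Lemmas C.2 and C.3 and equation (9) give (3) and (5), provided $C\kappa\le\eta_1$.

By Lemma C.4, $\|e\|\le2$ on $[t_1,t_2]$. The first part of Lemma 6.2 gives $d(t_2)\le\delta^{2/3}$ for small $\delta$. In particular $|u_b(t_2)-1|\le\delta^{2/3}$. Since $e+\mathbf U\zeta^*$ has blocks $(u_b-1,v_b)$,
$$\|e(t_2)+\mathbf U\zeta^*\|\le C\sqrt\iota+2\delta^{2/3}\le\eta_1.$$
The second part of Lemma 6.2 applies. The weights remain bounded by Lemma C.2, so the solution exists for all time. For $t\ge t_2$,
$$V_t(k,h)-V^*(k,h)=\rho\,x(t)\cdot z_k+O(\delta^{2/3}).$$
The angle of $x(t)$ tends to infinity, and $\liminf\|x(t)\|\ge r_*$. For small $\delta$, the first part of the theorem follows with $c_*=\rho r_*/2$. None of the choices depended on $m$ or on the initialization.

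**Gradient flow.** This is the TD flow of (2) with $\gamma=0$, so Lemmas C.1–C.3 apply. Now $\dot T_b=-\rho^2\zeta_b\cdot(\zeta_b-\zeta^*)$, which is nonpositive when $\|\zeta_b\|\ge\|\zeta^*\|$. By Lemma C.2, $T_b\le3\|\zeta^*\|+C\kappa\le1/4$. Hence $\|v_b\|^2\le(\|v_b\|+3)/4$, and $\|v_b\|\le1$ for all $t\ge t_0$.

By Lemma C.3, eventually $K\succeq I/20$. For $\gamma=0$, the matrix $A$ in (10) is symmetric positive definite. Thus $\frac{d}{dt}e^\top Ae\le-\frac1{10}\|Ae\|^2$, and $e\to0$ exponentially. ∎

## D. Proof of Theorem 5.1

By the scaling described after Theorem 4.1, we may assume $\lambda^2=1/\sqrt2$. Take $r_*$ from Case II and fix a sufficiently small $\nu\le r_*/(2\sqrt5L)$. Take the corresponding $\varepsilon,M,\eta_1$, and then a small $\delta$.

**Reduction to linear networks.** A mirrored pair computes $a_j\,w_j\cdot\phi$. The network for action $b$ therefore computes $\beta_b\cdot\phi$, where $\beta_b=\sum_ja_jw_j$ and the sum contains one neuron from each pair.

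Both $\Delta$ and $\phi$ change sign under $k\mapsto k+n/2$. We also have $\sigma(t)-\sigma(-t)=t$ and $\sigma'(t)+\sigma'(-t)=1$. Equation (1) thus becomes
$$\dot a_j=\tfrac12w_j\cdot G_b,\qquad \dot w_j=\tfrac12a_jG_b,\qquad G_b=\tfrac12U_b^{-\top}(\gamma O_\delta\bar x-x_b),$$
where $x_b=U_b^{-1}\beta_b-\zeta^*$. These equations preserve the mirroring. After rescaling time they are (9), which is also the flow for the identity activation. The computation following (10) gives (4) with $\rho=1$.

**The kernel.** Fix an action, and let $Z=\sum_j(a_j,w_j)(a_j,w_j)^\top$. All its neurons solve the same linear equation, so $Z(t)=\Lambda Z(0)\Lambda^\top$, where
$$\dot\Lambda=\begin{pmatrix}0&G_b^\top\\G_b&0\end{pmatrix}\Lambda,\qquad \Lambda(0)=I.$$
For $\Sigma=\mathrm{diag}(1,-1,-1)$, differentiation gives $\Lambda^\top\Sigma\Lambda=\Sigma$, and hence also $\Lambda\Sigma\Lambda^\top=\Sigma$. Define
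$$\hat Z=\lambda^2\Lambda\Lambda^\top=\begin{pmatrix}\hat\alpha&\hat\beta^\top\\\hat\beta&\hat W\end{pmatrix}.$$
Then $\hat Z\Sigma\hat Z=\lambda^4\Sigma$. The diagonal blocks of this identity are $\hat\alpha^2=\lambda^4+\|\hat\beta\|^2$ and $\hat W^2=\lambda^4I+\hat\beta\hat\beta^\top$. Since $\hat Z$ is positive definite,
$$\hat\alpha I+\hat W=(\hat\alpha+\lambda^2)I+\frac{\hat\beta\hat\beta^\top}{\hat\alpha+\lambda^2}=K_{\sqrt2}(\hat\beta),\qquad \|\hat Z\|\le2\|\hat\beta\|+3.$$

Fix $\eta_2\in(0,1/4)$. By the law of large numbers, both networks satisfy $\|Z(0)-\lambda^2I\|\le\eta_2\lambda^2$ with probability tending to one. On this event, $\|Z-\hat Z\|\le\eta_2\|\hat Z\|$ at all times. In particular,
$$\|\hat\beta\|\le\|\beta_b\|+\eta_2(2\|\hat\beta\|+3).$$
So $\|\hat Z\|\le CM$ while $\|e\|\le5M$, and therefore $\|K_b-K_{\sqrt2}(\beta_b)\|\le CM\eta_2$. Since $K_{\sqrt2}\succeq\sqrt2I$, condition (5) holds for small $\eta_2$.

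**Conclusion.** At time zero, $\|e+\mathbf U\zeta^*\|=\|\boldsymbol\beta\|\le2\eta_2$. Choose $\eta_2$ so that this is at most $\min\{\eta_1,\delta^{2/3}\}$. Lemma 6.2 then applies from time zero. The weights remain bounded, and
$$\|Q_t-Q^*\|_\mu=\|x(t)\|+O(\delta^{2/3}).$$
Hence
$$\liminf_{t\to\infty}\|Q_t-Q^*\|_\mu\ge r_*/2\ge L\sqrt5\,\nu=L\|Q^*\|_\mu.\qquad∎$$
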